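# THRESHOLDING ROUNDS IN COMPRESSED SENSING AND THE ALGEBRAIC DECODING OF RANDOM CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy algorithms for compressed sensing alternate arithmetic with thresholding. For a $K$-sparse signal and a Gaussian $M\times N$ matrix with enough rows, $O(K)$ rounds of thresholding suffice at every signal to noise ratio. We ask whether any efficient use of the four arithmetic operations can lower this number, and prove a two-way reduction to a problem in coding theory.

An exact decoder with $D$ rounds yields an algebraic algorithm, of polynomially related cost, that corrects $\lfloor (K-1)/D\rfloor$ errors in random linear codes over suitable large fields. Conversely, a polynomial that detects $r\le K$ errors yields a decoder with at most $5\lceil K/r\rceil$ rounds. This decoder uses $K$ further measurements, has cost polynomial in the size and degree of the detector, and recovers each fixed signal stably with high probability.

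Both reductions are unconditional. If information set decoding is optimal among algebraic methods up to a constant in the exponent, then for $N\ge M^{1+c}$ the linear iteration count of CoSaMP is optimal among all arithmetic algorithms of polynomial size.

**Index Terms**— Compressed Sensing, Iterative Hard Thresholding, Parallel Complexity, Syndrome Decoding

## 1. INTRODUCTION

In compressed sensing, a vector $\mathbf x\in\mathbb R^N$ with at most $K$ significant elements is estimated from

$$\mathbf y=\Phi\mathbf x+\mathbf e,\qquad \Phi\in\mathbb R^{M\times N}. \tag{1}$$

Blumensath and Davies [1] showed that Iterative Hard Thresholding (IHT) does this with near optimal error. They contrasted two iteration counts. That of IHT grows with the logarithm of the signal to noise ratio. That of CoSaMP [2] is at most $6(K+1)$, at the price of a least squares problem in each iteration. Heavier arithmetic between thresholding steps thus gives a count that is independent of the signal.

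How far can this exchange be taken? For Vandermonde matrices, Prony's method finds the support of a noiseless sparse signal from determinants, without iterating at all. For the random matrices on which the theory rests, one might hope that Newton steps, re-weighting or some unknown algebraic identity would reduce $K$ rounds to $\sqrt K$ or $\log K$.

We show that this question is governed by the *algebraic* decoding of random linear codes, where an algorithm may test whether a number is zero but may not compare magnitudes. Informally, if $r$ errors can be corrected in this way at a given cost, then one round of thresholding is worth $r$ non-zero elements, up to a constant factor. Section 4 gives the precise statement and section 5 proves it.

## 2. THEORETICAL PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm and $c,C$ are positive absolute constants whose values may change. The operator $H_s$ keeps the $s$ elements of largest magnitude, $\mathbf x_s=H_s(\mathbf x)$, and $\mathbf 1_j$ is the $j$-th basis vector.

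### 2.1. Conditions on $\Phi$

A matrix or column with $M$ rows is called *Gaussian* if its entries are independent $\mathcal N(0,1/M)$ variables. We take $\Phi$ to be Gaussian and assume

$$C_0K\log(eN/K)\le M\le N \tag{2}$$

for a sufficiently large absolute constant $C_0$. The restricted isometry constant $\delta_s$ is the least $\delta$ such that $\big|\|\Phi\mathbf h\|^2-\|\mathbf h\|^2\big|\le\delta\|\mathbf h\|^2$ for all $s$-sparse $\mathbf h$.

Fix $\mathbf x$ and $\mathbf e$, and put $\nu=\|\mathbf x-\mathbf x_K\|+\|\mathbf e\|$. With probability at least $1-3e^{-cM}$ [5, Chapter 9],

$$\delta_{6K}\le0.1\quad\text{and}\quad\|\mathbf y-\Phi\mathbf x_K\|\le2\nu . \tag{3}$$

Let $\mathbf z_\Gamma=\Phi_\Gamma^\dagger\mathbf y$ be the least squares estimate supported on $\Gamma$, and let $\omega(\Gamma)=\|\mathbf y-\Phi\mathbf z_\Gamma\|$. The triangle inequality gives the following facts.

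**Lemma 1.** *If (3) holds, $|\Gamma|\le3K$ and $\mathbf w$ is supported on $\Gamma$, then*

$$\omega(\Gamma)\le2\|\mathbf w-\mathbf x_K\|+2\nu,\qquad \|\mathbf z_\Gamma-\mathbf x_K\|\le2\omega(\Gamma)+4\nu .$$

*Also, $\|H_s(\mathbf w)-\mathbf h\|\le2\|\mathbf w-\mathbf h\|$ for every $\mathbf w$ and every $s$-sparse $\mathbf h$.*

### 2.2. Decoders and rounds

A *circuit* computes polynomials in the entries of $(\Phi,\mathbf y)$ using $+,-,\times$ and real constants. Its *size* is its number of gates, including inputs and constants.

A *decoder with $D$ rounds and size $S$* is a tree of depth $D$.

- Each inner node holds a circuit of size at most $S$. Some of its gates are marked as *tests*, and their signs, in $\{-,0,+\}$, select a child.
- Each leaf holds a set $\Gamma$ with $|\Gamma|\le K$. The output is $\hat{\mathbf x}=\mathbf z_\Gamma$.

The *degree* of the decoder is the largest total degree of a test, which is at most $2^S$. The tree may be random, independently of the input. The decoder is *exact* if, for every fixed $K$-sparse $\mathbf x$ and $\mathbf e=\mathbf 0$, it returns $\mathbf x$ with probability at least $1/2$.

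Division is covered by storing numerators and denominators. An algorithm whose output is a rational function is covered by one further round, which finds the support of that output. Hence a parallel algorithm with $S$ arithmetic operations and comparisons, arranged in $D$ layers, gives a decoder with $D+1$ rounds and size $O(S)$.

Sorting by magnitude takes one round. An iteration of IHT therefore takes one round, and an iteration of CoSaMP takes two.

### 2.3. Annihilators and algebraic decoding

A polynomial $P(\Phi,\mathbf y)$ *vanishes on* a set $B$ of indices if $P(\Phi,\Phi\mathbf u)=0$ for all $\Phi$ and all $\mathbf u$ supported on $B$. An *$r$-annihilator for $M$ rows* is a non-zero polynomial that vanishes on every set of size $r$. Its size is the least size of a circuit that computes it.

In coding terms, $\Phi$ is a parity check matrix and $\Phi\mathbf u$ is the syndrome of the error $\mathbf u$. The next lemma shows that computing annihilators is the same problem as algebraic decoding.

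**Lemma 2.** *Let $1\le r<M$.*

*(a) Suppose that a possibly randomised algorithm uses at most $S$ arithmetic operations and zero tests, and finds the support of each fixed $r$-sparse $\mathbf x$ from $(\Phi,\Phi\mathbf x)$ with probability at least $1/2$. Then there is an $r$-annihilator of size at most $(NS)^C$.*

*(b) Suppose that there is an $r$-annihilator of size $S$. Then, for infinitely many primes $p$, a randomised algorithm with $(NS)^C$ field operations recovers each fixed $r$-sparse $\mathbf x\in\mathbb F_p^N$ from $(A,A\mathbf x)$ with probability at least $0.99$, where $A$ is uniform in $\mathbb F_p^{M\times N}$. If the circuit has constants in $\{0,\pm1\}$, some such $p$ has $O(S+\log N)$ bits.*

## 3. IHT, COSAMP AND INFORMATION SET DECODING

### 3.1. IHT and CoSaMP

We use the result of [1] with the normalisation and constants that follow from [5, Theorem 6.18].

**Theorem 3** ([1], [5]). *Let $A$ have $\delta_{3s}\le1/4$, let $\mathbf h$ be $s$-sparse and let $\mathbf b=A\mathbf h+\mathbf f$. The iterates $\mathbf h^{[0]}=\mathbf 0$, $\mathbf h^{[n+1]}=H_s(\mathbf h^{[n]}+A^T(\mathbf b-A\mathbf h^{[n]}))$ satisfy*

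$$\|\mathbf h^{[n]}-\mathbf h\|\le2^{-n}\|\mathbf h\|+4\|\mathbf f\|.$$

**Theorem 4** ([2]). *If $\delta_{4K}\le0.1$, CoSaMP with exact least squares recovers every $K$-sparse vector from noiseless data within $6(K+1)$ iterations.*

The constant was lowered in [3], and a linear count for Hard Thresholding Pursuit was proved in [4].

### 3.2. Information set decoding

Prange's method [6] guesses a set of columns that contains the error. Suppose there are $m$ rows, where $M-K\le m\le M$, and let $r\le K$. If $|\Gamma|=m-1$, then $\det[\Phi_\Gamma,\mathbf y]$ vanishes on all subsets of $\Gamma$.

A random $\Gamma$ contains a given $r$-set with probability at least $(M/2N)^r$. A product of such determinants therefore gives an $r$-annihilator whose size and degree are at most

$$N^C(2N/M)^r . \tag{4}$$

We know of no algebraic method that improves the order of this exponent. The assumed super-polynomial hardness of decoding random codes over large fields underlies cryptographic constructions such as [7], [8].

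### 3.3. Earlier lower bounds

Bamberger, Heckel and Krahmer [9] showed that ReLU networks need two hidden layers for sparse recovery, and that two layers of unrestricted width give any prescribed accuracy. Smale [10] proposed counting only the branchings of a numerical algorithm. Cucker [11] and Mulmuley [12] proved parallel lower bounds for other problems by bounding the degrees of the polynomials involved. Section 4.3 shows that degree bounds cannot settle the present question.

## 4. ROUNDS VERSUS ERRORS

### 4.1. Main Result

**Theorem 5.** *Let $\Phi$ be Gaussian and assume (2).*

*(a) Suppose there is an exact decoder with $1\le D<K$ rounds, size $S$ and degree $d$. Then there is an $r$-annihilator for $M$ rows with*

$$r=\left\lfloor\frac{K-1}{D}\right\rfloor,$$

*size at most $18S^2K\ln N$ and degree at most $9SKd\ln N$. Its circuit uses only constants of the decoder.*

*(b) Suppose there is an $r$-annihilator for $M-K$ rows, with $1\le r\le K$, size $S$ and degree $d$. For each $0<\eta<1$ there is a randomised decoder with at most*

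$$5\left\lceil\frac{K+1}{r+1}\right\rceil\le5\left\lceil\frac Kr\right\rceil$$

*rounds and size at most $(NSd/\eta)^C$ such that, for every fixed $\mathbf x\in\mathbb R^N$ and $\mathbf e\in\mathbb R^M$,*

$$\|\hat{\mathbf x}-\mathbf x\|\le400\,\big[\|\mathbf x-\mathbf x_K\|+\|\mathbf e\|\big] \tag{5}$$

*with probability at least $1-\eta-3e^{-cM}$. Its degree and its number of tests per round are at most $(Nd/\eta)^C$. Given the annihilator, each circuit is generated from the earlier signs in time $(NSd/\eta)^C$.*

An annihilator is only required to vanish on exactly sparse, noiseless data. Part (b) rests on the fact that its derivatives nevertheless estimate *every* signal stably.

**Theorem 6.** *Let $P$ be an $r$-annihilator for $M$ rows of degree at most $d$. Let the matrix $\Psi$ and the column $\mathbf g$ be Gaussian and independent. Fix $\mathbf u$ and $\mathbf e$, put $\mathbf v=\Psi\mathbf u+\mathbf e$, and expand*

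$$P(\Psi+s\,\mathbf g\mathbf 1_j^T,\ \mathbf v+t\mathbf g)=\sum_{k=0}^d(p_k+s\,q_{kj})\,t^k+O(s^2).$$

*Whenever $p_{k+1}\ne0$, define*

$$\hat u^{[k]}_j=-\frac{q_{kj}}{(k+1)p_{k+1}},\qquad j=1,\dots,N. \tag{6}$$

*For $0<\eta<1$, with probability at least $1-\eta$, one of these vectors satisfies*

$$\|\hat{\mathbf u}^{[k]}-\mathbf u\|\le(Nd/\eta)^C\big[\|\mathbf u-\mathbf u_r\|+\|\mathbf e\|\big].$$

### 4.2. Comparison to CoSaMP and IHT

**Corollary 7.** *Assume (2) and $N\ge2M$. Suppose that, for some $c_0>0$ and all $1\le r\le K$,*

$$\text{every $r$-annihilator for $M$ rows has size at least }(N/M)^{c_0r}. \tag{7}$$

*Then every exact decoder of size $S\ge N$, whatever its degree, has*

$$D\ge c_1K\,\frac{\log(N/M)}{\log S}$$

*rounds, where $c_1>0$ depends only on $c_0$. Without hypothesis (7), $O(1+K\log(N/M)/\log S)$ rounds suffice whenever $S\ge N^C$.*

*Proof.* Let $r=\lfloor(K-1)/D\rfloor$, so that $K\le D(r+1)$. If $r\ge1$, theorem 5(a) and (7) give $c_0r\log(N/M)\le C\log S$. Since also $\log(N/M)\le\log S$, the lower bound follows.

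For the upper bound, insert (4) into theorem 5(b), with $\eta=1/4$ and $r=\min\{K,\lfloor c\log S/\log(2N/M)\rfloor\}$. $\square$

Three consequences deserve mention. Firstly, let $N\ge M^{1+c}$ and assume (7). Every arithmetic algorithm of polynomial size then needs $\Omega(K)$ rounds, and hence parallel time $\Omega(K)$. The count in theorem 4 is then optimal up to a constant. Weaker hypotheses also give bounds: if $r$-annihilators of polynomial size do not exist, neither do exact decoders of polynomial size with at most $(K-1)/r$ rounds.

Secondly, a hardness hypothesis on decoding is necessary. If annihilators of polynomial size and degree exist for $M-K$ rows and some $r\to\infty$, theorem 5(b) gives an efficient decoder with $o(K)$ rounds.

Finally, stability costs little. If $M+K\le N$, the two parts together turn any exact decoder with $D<K$ rounds, however sensitive to noise, into one that satisfies (5). The new decoder has $5(D+1)$ rounds, $K$ more measurements, and cost polynomial in $N$, $1/\eta$ and the original size and degree.

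The scope of these statements is limited in three ways. The guarantee (5) holds for each fixed signal and noise vector, whereas that of [1] is uniform. The model has no gates for roots, transcendental functions or rounding. The lower bound concerns counts that hold at very large dynamic range, as it must, because IHT is fast when the dynamic range is moderate.

### 4.3. Optimality of Main Result

One might try to remove hypothesis (7) by counting tests and bounding their degrees. The following unconditional result rules this out.

**Theorem 8.** *Assume (2) and let $0<\eta<1$. There is a randomised decoder with five rounds, each consisting of at most $(N/\eta)^C$ tests of degree at most $(N/\eta)^C$, that satisfies (5) for every fixed $\mathbf x,\mathbf e$ with probability at least $1-\eta-3e^{-cM}$. No bound on its size is claimed.*

The only possible obstacle to a constant number of rounds is thus the cost of evaluating the tests.

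Nor does theorem 5(a) depend on signals of infinite precision, provided that the tests have bounded degree and coefficients.

**Proposition 9.** *Assume (2). Consider a decoder with $1\le D<K$ rounds whose size and degree are at most $S$. Let each test have integer coefficients whose magnitudes sum to at most $2^S$. Suppose the decoder recovers, with probability at least $1/2$, each fixed $K$-sparse signal whose elements are dyadic rationals of at most $(NS)^C$ bits. Then there is a $\lfloor(K-1)/D\rfloor$-annihilator for $M$ rows whose size and degree are at most $(NS)^C$.*

## 5. PROOF OF THE MAIN RESULT

Several ingredients are borrowed. Generic paths are standard in algebraic complexity [13], and inputs on widely separated scales were used against decision trees in [14]. Resampling one column follows the search-to-decision reduction of [15]. The comparison of a polynomial with its derivative at a Gaussian point is due to Kane [16]. Dimension counts for vanishing polynomials are classical [17]. Our use of gaps between sorted magnitudes is related to the analysis in [2, Appendix B].

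### 5.1. Preliminary lemmata

**Lemma 10.** *Let $f$ be a non-zero univariate polynomial of degree $\ell$ with leading coefficient $\gamma$. Let $s\sim\mathcal N(0,1/M)$ and $\theta>0$. Except with probability at most $\ell\theta\sqrt M$,*

$$|f(s)|\ge|\gamma|\theta^\ell\quad\text{and}\quad|f'(s)|\le(\ell/\theta)|f(s)| .$$

*Proof.* The density of $s$ is at most $\sqrt M/2$. Outside an event of the stated probability, $s$ is therefore at distance at least $\theta$ from each complex root $\zeta_i$. Now use $f(s)=\gamma\prod_i(s-\zeta_i)$ and $f'(s)/f(s)=\sum_i(s-\zeta_i)^{-1}$. $\square$

**Lemma 11.** *Let $P\ne0$ have size $S$ and degree $d$, and let it vanish on at least a fraction $\alpha$ of the $r$-sets. With $m=\lceil\alpha^{-1}r\ln N\rceil$, there is an $r$-annihilator of size at most $2mS$ and degree at most $md$.*

*Proof.* Multiply $m$ copies of $P$, each with an independent random permutation of the columns of $\Phi$. The product is non-zero. The probability that no factor vanishes on a given $r$-set is at most $(1-\alpha)^m<N^{-r}$. A union bound completes the proof. $\square$

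*Proof of lemma 2.* (a) Give $\mathbf x$ a uniform support $B$ of size $r$ and independent normal amplitudes. Fix the randomness of the algorithm so that its success probability remains at least $1/2$. At least half of the sets $B$ then have positive success probability.

Follow the path on which every tested quantity that is not identically zero is declared non-zero. Let $\Gamma$ be the output of this path. Let $P\ne0$ be the product of the numerators and denominators of these quantities and of all divisors on the path.

A successful run with $B\ne\Gamma$ leaves this path, so that $P(\Phi,\Phi\mathbf x)=0$. A polynomial that is zero on a set of positive measure is identically zero. Hence $P$ vanishes on a fraction at least $1/2-1/N\ge1/4$ of the $r$-sets, and lemma 11 applies.

(b) Let $\gamma$ be a non-zero coefficient of the annihilator $P$. Consider the ring generated by $1/\gamma$ and the constants of the circuit. By the Nullstellensatz it has a homomorphism into a number field. Infinitely many primes split completely in that field, so the ring maps to $\mathbb F_p$ for infinitely many $p$. The image of $P$ is non-zero and satisfies the same vanishing identities.

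If the constants lie in $\{0,\pm1\}$, then $\gamma$ is an integer with $|\gamma|\le2^{2^S}$, and every $p\nmid\gamma$ will do. As $\gamma$ has at most $2^S$ prime factors, we can choose $p>200N2^S$ with $O(S+\log N)$ bits.

Given $\mathbf y=A\mathbf x$, form $A^{(j)}$ by resampling column $j$ of $A$.

- If $x_j=0$, then $\mathbf y=A^{(j)}\mathbf x$ and $P(A^{(j)},\mathbf y)=0$.
- If $x_j\ne0$, the pair $(A^{(j)},\mathbf y)$ is uniform. By the Schwartz–Zippel lemma, $P$ is zero there with probability at most $2^S/p$.

These $N$ evaluations identify the support. Its columns are independent except with probability at most $r/p$, and elimination gives $\mathbf x$. $\square$

The next lemma carries out many IHT iterations in two rounds.

**Lemma 12.** *Assume (3), and let $|\Gamma|\le K$ and $0<\lambda<1$. Two rounds of size and degree at most $(N/\lambda)^C$ produce a set $\Gamma'$ with $|\Gamma'|\le K$ and*

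$$\omega(\Gamma')\le\lambda\,\omega(\Gamma)+178\nu .$$

*Proof.* Put $\boldsymbol\rho=\mathbf y-\Phi\mathbf z_\Gamma$, $\omega=\|\boldsymbol\rho\|$ and $\xi=1/\lceil224N/\lambda\rceil$. By (3), the entries of $\Phi$ lie in $[-2,2]$.

In the first round, compare these entries with all multiples of $\xi$ in $[-2,2]$. Also test $\rho_i$ and $\rho_i^2-(k\xi)^2\|\boldsymbol\rho\|^2$ for all $i$ and $0\le k\le1/\xi$. If $\boldsymbol\rho=\mathbf 0$, return $\Gamma$. Otherwise the signs determine rational approximations $\tilde\Phi$ of $\Phi$ and $\mathbf b$ of $\boldsymbol\rho/\omega$, accurate to $\xi$ in each entry. Since $\|\tilde\Phi-\Phi\|\le N\xi$, the matrix $\tilde\Phi$ has $\delta_{6K}\le1/4$.

The vector $\mathbf h=(\mathbf x_K-\mathbf z_\Gamma)/\omega$ is $2K$-sparse, and

$$\|\mathbf h\|\le2+4\nu/\omega,\qquad\|\mathbf b-\tilde\Phi\mathbf h\|\le N\xi(1+\|\mathbf h\|)+2\nu/\omega .$$

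Run $\lceil\log_2(1/\xi)\rceil$ iterations of IHT with sparsity $2K$ on $(\tilde\Phi,\mathbf b)$. This is a polynomial time computation on the known signs and makes no test of the input. By theorem 3, its result $\tilde{\mathbf h}$ satisfies

$$E:=\|\mathbf z_\Gamma+\omega\tilde{\mathbf h}-\mathbf x_K\|\le14N\xi\omega+9\nu .$$

Let $\Omega=\Gamma\cup\operatorname{supp}\tilde{\mathbf h}$. The second round finds the set $\Gamma'$ of the $K$ largest elements of $\mathbf z_\Omega$. Lemma 1 gives, in turn,

$$\omega(\Omega)\le2E+2\nu,\qquad\|\mathbf z_\Omega-\mathbf x_K\|\le4E+8\nu,\qquad\omega(\Gamma')\le16E+34\nu .$$

The last quantity is at most $\lambda\omega+178\nu$. The size and degree bounds follow from Cramer's rule, because determinants have division-free circuits of polynomial size. $\square$

### 5.2. Proof of theorem 5(a)

*Proof.* Put $\alpha=1/(8DS)$. Suppose first that some non-zero test vanishes on at least a fraction $\alpha$ of the $r$-sets. Lemma 11 then gives the result, since $m\le9SK\ln N$. We assume that there is no such test and derive a contradiction.

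Independently of each other, of $\Phi$ and of the tree, draw uniform $r$-sets $B_1,\dots,B_D$ and a uniform index $i$. Let $\mathbf u^{(t)}$ have independent normal elements on $B_t$ and zeros elsewhere. With $b_t=(d+1)^t$, define

$$\mathbf x^{[t]}(\epsilon)=\sum_{s\le t}\epsilon^{b_s}\mathbf u^{(s)},\qquad \mathbf x(\epsilon)=\mathbf x^{[D]}(\epsilon)+\epsilon^{b_{D+1}}\mathbf 1_i .$$

The signal $\mathbf x(\epsilon)$ is $K$-sparse, and its support contains $i$ for all small $\epsilon>0$.

We define a path $\tau_1,\dots,\tau_{D+1}$ that does not depend on $i$. The node $\tau_1$ is the root. The node $\tau_{t+1}$ is the child selected by the limiting signs, as $\epsilon\downarrow0$, of the tests of $\tau_t$ at $(\Phi,\Phi\mathbf x^{[t]}(\epsilon))$. These limits exist because the tested values are polynomials in $\epsilon$.

Let $\mathcal G$ be the event that, for every $t$, no non-zero test of $\tau_t$ vanishes on $B_t$. The node $\tau_t$ is independent of $B_t$, so

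$$\Pr(\mathcal G)\ge1-DS\alpha=7/8 .$$

Now fix the tree and the sets, and let $P$ be any test that does not vanish on $B_t$. The expression $P(\Phi,\Phi\mathbf x^{[t]}(1))$ is a non-zero polynomial in $\Phi$ and the amplitudes, as is seen by setting the amplitudes of the earlier blocks to zero. It is therefore almost surely non-zero. The tree is finite, so this holds for all such $P$ and $t$ at once.

Consequently, $P(\Phi,\Phi\mathbf x^{[t]}(\epsilon))$ is almost surely a non-zero polynomial in $\epsilon$, of degree at most $db_t<b_{t+1}$. Replacing $\mathbf x^{[t]}(\epsilon)$ by $\mathbf x(\epsilon)$ adds a multiple of $\epsilon^{b_{t+1}}$. This changes neither the lowest term nor the limiting sign.

Almost surely on $\mathcal G$, the decoder applied to $\mathbf x(\epsilon)$ thus reaches the leaf $\tau_{D+1}$ for all small $\epsilon$. That leaf is independent of $i$, so its set contains $i$ with probability at most $K/N\le1/4$. Fatou's lemma gives

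$$\limsup_{\epsilon\downarrow0}\Pr\big(\hat{\mathbf x}=\mathbf x(\epsilon)\big)\le\frac18+\frac14<\frac12 .$$

For each $\epsilon$, however, $\mathbf x(\epsilon)$ is a $K$-sparse signal independent of $\Phi$ and of the tree. This contradicts exactness. $\square$

### 5.3. Proof of theorem 6

*Proof.* Put $\theta=\eta/(4N^2d^2)$ and $\mathbf w=\Psi(\mathbf u-\mathbf u_r)+\mathbf e$. We first bound the error of each estimate (6) in terms of $|p_k/p_{k+1}|$. We then show that one of these ratios is small.

*The error of each estimate.* Condition on $\mathbf g$. After substituting $\mathbf v=\Psi\mathbf u+\mathbf e$, the coefficient $p_k$ is a polynomial in $\Psi$ of degree at most $d$. Moving $\Psi$ in the direction $\mathbf g\mathbf 1_j^T$ moves $\mathbf v$ in the direction $u_j\mathbf g$. The derivative of $p_k$ in this direction is therefore

$$q_{kj}+u_j(k+1)p_{k+1}.$$

Condition also on the component of $\Psi$ orthogonal to $\mathbf g\mathbf 1_j^T$, and apply lemma 10 to the remaining coordinate. Except with probability at most $d\theta\sqrt M$,

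$$|q_{kj}+u_j(k+1)p_{k+1}|\le(d/\theta)\,\|\mathbf g\|\,|p_k| . \tag{8}$$

If $p_k$ is identically zero on the line in question, both sides are zero and (8) still holds. We require (8) for all $j$ and all $k<d$.

*A small ratio.* Now condition on $\Psi$ alone, and put $F(\mathbf h)=P(\Psi,\mathbf v+\mathbf h)$. Almost surely, $F$ is a non-zero polynomial. Its homogeneous parts $F_k$ satisfy $p_k=F_k(\mathbf g)$. Because $P$ is an annihilator,

$$F(-\mathbf w)=P(\Psi,\Psi\mathbf u_r)=0 .$$

We claim that, except with probability at most $d\theta\sqrt M$, there is a $k<d$ with

$$p_{k+1}\ne0\quad\text{and}\quad|p_k/p_{k+1}|\le R:=2\|\mathbf w\|/\theta . \tag{9}$$

Suppose that $p_0=0$. Almost surely some $p_\ell$ is non-zero. Taking $k+1$ to be the least such index makes the ratio zero.

Suppose instead that $p_0\ne0$. Then $\mathbf w\ne\mathbf 0$ and $\sum_{\ell\ge1}F_\ell(-\mathbf w)=-p_0$. Hence some $\ell\ge1$, depending only on $\Psi$, satisfies $|F_\ell(\mathbf w)|\ge2^{-\ell}|p_0|$.

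Regard $F_\ell(\mathbf g)$ as a polynomial in the coordinate of $\mathbf g$ along $\mathbf w/\|\mathbf w\|$. It has degree $\ell$ and leading coefficient $F_\ell(\mathbf w)/\|\mathbf w\|^\ell$. By lemma 10, $|p_\ell|R^\ell\ge|p_0|$ outside an event of the stated probability. Let $k+1\ge1$ be the least index with $|p_{k+1}|R^{k+1}\ge|p_0|$. Then $|p_k|R^k\le|p_0|$, which proves (9).

*Conclusion.* By Markov's inequality, each of the bounds $\|\mathbf g\|\le1/\theta$ and $\|\Psi(\mathbf u-\mathbf u_r)\|\le\|\mathbf u-\mathbf u_r\|/\theta$ fails with probability at most $\theta^2$. The total failure probability is at most $(Nd+1)d\theta\sqrt M+2\theta^2\le\eta$. Outside these events, (8) and (9) give

$$\|\hat{\mathbf u}^{[k]}-\mathbf u\|\le2\sqrt N\,d\,\theta^{-4}\big[\|\mathbf u-\mathbf u_r\|+\|\mathbf e\|\big]. \qquad\square$$

### 5.4. Proof of theorem 5(b)

Theorem 6 requires the signal to be independent of the matrix, so it cannot be applied to arbitrary residuals. We arrange that the analysis needs it for only $K+1$ signals, all determined by $\mathbf x$.

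*Proof.* Let $P$ be the given annihilator for $M-K$ rows. The decoder draws a Gaussian matrix $\Phi'$ and a Gaussian column $\mathbf g$ once, and uses them as constants.

*Removing known columns.* For a set $J$ with $|J|\le K$, let $T_J$ consist of the first $M-K$ rows of

$$\det(\Phi_J^T\Phi_J)\,\mathbf I-\Phi_J\operatorname{adj}(\Phi_J^T\Phi_J)\Phi_J^T ,$$

where this matrix is $\mathbf I$ if $J$ is empty. Then $T_J\Phi_J=0$. Moreover, $T_J$ is onto whenever the last $K$ rows of $\Phi_J$ have full column rank, which holds almost surely. For fixed $\Phi_J$, the polynomial

$$P_J(\Psi,\mathbf v)=P(T_J\Psi,T_J\mathbf v)$$

is then an $r$-annihilator for $M$ rows, of degree at most $d$.

Let $\Psi^J$ be $\Phi$ with the columns in $J$ replaced by those of $\Phi'$. Let $\hat{\mathbf u}^{[J,k]}$ denote the estimates (6) formed from $P_J$ at $(\Psi^J,\mathbf y)$.

*The decoder.* Start with $\Gamma^0=\emptyset$. Each *phase* passes from $\Gamma^n$ to $\Gamma^{n+1}$ in five rounds.

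- **Round 1.** Sort the elements of $\mathbf z_{\Gamma^n}\in\mathbb R^N$ by magnitude. For $0\le j\le K$, let $J_j$ index the $j$ largest.
- **Round 2.** For each $j$ and each $k$ for which $\hat{\mathbf u}^{[J_j,k]}$ is defined, form a candidate set. It consists of $J_j$ and the indices of the $K-j$ largest elements of this estimate outside $J_j$.
- **Round 3.** Among $\Gamma^n$ and the candidates, select a set with the least $\omega$.
- **Rounds 4 and 5.** Apply lemma 12 to this set, with $\lambda$ specified below.

Ties are broken in a fixed order. If a Gram matrix is singular, the output is arbitrary.

*The good event.* Order the indices by decreasing magnitude in $\mathbf x$, and let $I_j$ be the first $j$ of them. Let $a_1\ge\dots\ge a_K$ be the $K$ largest magnitudes, and set $a_j=0$ for $j>K$.

Fix $j\le K$, and let $\mathbf u$ be $\mathbf x$ with its elements in $I_j$ set to zero. Conditionally on $\Phi_{I_j}$, the matrix $\Psi^{I_j}$ is Gaussian, and

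$$T_{I_j}\mathbf y=T_{I_j}(\Psi^{I_j}\mathbf u+\mathbf e).$$

The vectors $\hat{\mathbf u}^{[I_j,k]}$ are therefore exactly the estimates of theorem 6 for $\mathbf u$. Apply that theorem with failure probability $\eta/(K+1)$. With probability at least $1-\eta$, every $j\le K$ has a $k$ such that

$$\|\hat{\mathbf u}^{[I_j,k]}-\mathbf u\|\le L\big(\sqrt K\,a_{j+r+1}+\nu\big), \tag{10}$$

where $L=(Nd/\eta)^C\ge1$. From now on we assume (3) and (10).

Suppose that $J_j=I_j$ in some phase. Let $\mathbf w$ agree with $\mathbf x$ on $I_j$, agree with the estimate in (10) on the rest of its candidate set, and be zero elsewhere. The last part of lemma 1 gives $\|\mathbf w-\mathbf x_K\|\le2\|\hat{\mathbf u}^{[I_j,k]}-\mathbf u\|+2\nu$. The set selected in round 3 therefore has

$$\omega\le10L\sqrt K\,(a_{j+r+1}+\nu).$$

With $\lambda=1/(250LK^{3/2})$, lemma 12 then gives

$$\omega(\Gamma^{n+1})\le\frac{a_{j+r+1}}{20K}+179\nu . \tag{11}$$

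*Progress.* We show by induction that, for $n\ge1$,

$$\omega(\Gamma^n)\le\frac{a_{n(r+1)}}{20K}+179\nu . \tag{12}$$

The case $n=1$ is (11) with $J_0=I_0=\emptyset$. Assume (12), and write $m=n(r+1)$.

If $a_m\le1000K\nu$, then $\omega(\Gamma^n)\le229\nu$. The set $\Gamma^n$ competes in round 3, so $\omega(\Gamma^{n+1})\le229\lambda\nu+178\nu\le179\nu$.

If $a_m>1000K\nu$, then $m\le K$, and lemma 1 gives

$$\|\mathbf z_{\Gamma^n}-\mathbf x_K\|\le\frac{a_m}{10K}+362\nu<\frac{a_m}{2K}.$$

Since $a_{K+1}=0$, some $j$ with $m\le j\le K$ has $a_j-a_{j+1}\ge a_m/K$. The error is less than half of this gap, so $J_j=I_j$. Inequality (11) and $j+r+1\ge(n+1)(r+1)$ now give (12) for $n+1$.

After $n=\lceil(K+1)/(r+1)\rceil$ phases we have $a_{n(r+1)}=0$. Lemma 1 gives $\|\mathbf z_{\Gamma^n}-\mathbf x\|\le363\nu$, which implies (5).

*Cost.* The coefficients $p_k$ and $q_{kj}$ are found by interpolation from polynomially many evaluations of $P$. They have degree $O(Kd)$ in $(\Phi,\mathbf y)$. There are at most $(K+1)d$ candidates in a phase, and $1/\lambda\le(Nd/\eta)^C$. Together with lemma 12, this gives the stated bounds. $\square$

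### 5.5. Proofs of theorem 8 and proposition 9

*Proof of theorem 8.* By theorem 5(b) with $r=K$, it suffices to find a $K$-annihilator of polynomial degree for $m=M-K$ rows.

Let $h(n)=\binom{n+m-1}{m-1}$. Consider the polynomials that are homogeneous of degree $m^2$ in each column of $\Phi$ and of degree $m$ in $\mathbf y$. They form a space of dimension

$$h(m^2)^Nh(m)\ge2^{m-1}h(m^2)^N .$$

Fix a $K$-set $B$ and substitute $\mathbf y=\Phi\mathbf u$, with $\mathbf u$ supported on $B$. The coefficient of a monomial $\mathbf u^\beta$, $|\beta|=m$, is homogeneous of degree $m^2+\beta_i$ in column $i$. For $n\ge m^2$ we have $h(n+1)/h(n)\le1+1/m$. Setting this coefficient to zero therefore imposes at most $e\,h(m^2)^N$ linear conditions.

The number of pairs $(B,\beta)$ is

$$\binom NK\binom{m+K-1}{K-1}\le(2eN/K)^{2K}.$$

By (2), this is less than $2^{m-1}/e$. A non-zero solution therefore exists, and its degree is $Nm^2+m$. $\square$

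*Proof of proposition 9.* We modify section 5.2, keeping $r$ and $\alpha$. Take $b_t=t$, and draw the amplitudes uniformly from $\{1,\dots,Q\}$, where $Q=100DS^2$. For a non-zero test $P$ in round $t$, write

$$P\big(\Phi,\Phi\mathbf x^{[t-1]}(\epsilon)+\epsilon^t\mathbf v\big)=\epsilon^bP^*(\Phi,\mathbf v)+O(\epsilon^{b+1}),\qquad P^*\ne0 .$$

The left side has degree at most $DS$ in $\epsilon$. By interpolation, $P^*$ has size at most $(NS)^C$, and its degree is at most $S$. If any such $P^*$ vanishes on at least a fraction $\alpha$ of the $r$-sets, lemma 11 finishes the proof. Assume that none does.

Define $\tau_{t+1}$ by the signs of the values $P^*(\Phi,\Phi\mathbf u^{(t)})$ for the tests of $\tau_t$, giving zero tests the sign zero. The polynomials $P^*$ of $\tau_t$ are independent of $\mathbf u^{(t)}$. By the Schwartz–Zippel lemma, except with probability at most $1/8+DS^2/Q=1/8+1/100$, all expressions $P^*(\Phi,\Phi\mathbf u^{(t)})$ along the path are non-zero as polynomials in $\Phi$. Each is then the lowest coefficient in $\epsilon$ of the corresponding $P(\Phi,\Phi\mathbf x(\epsilon))$.

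It remains to choose $\epsilon$. Condition on the tree, the vectors $\mathbf u^{(t)}$ and the index $i$. For each test with $P(\Phi,\Phi\mathbf x(\epsilon))\not\equiv0$, the lowest coefficient in $\epsilon$ is a non-zero integer polynomial in $\Phi$ of degree at most $S$. Apply lemma 10 to one variable at a time, passing to the leading coefficient at each step. For $\theta\le1$, this shows that the lowest coefficient has magnitude at least $\theta^S$, except with probability at most $S\theta\sqrt M$.

The tree has at most $DS\,3^{DS}$ tests. For some $\theta\ge2^{-(NS)^C}$, all these bounds therefore hold with probability at least $0.99$. With probability at least $0.99$, every entry of $\Phi$ also has magnitude at most $10N$. The coefficients in $\epsilon$ of each tested value then have magnitudes summing to at most $(20NKQ)^S$.

Let $\epsilon$ be the largest power of two below $(\theta/(20NKQ))^S$. The lowest terms then determine all signs along the path, and the elements of $\mathbf x(\epsilon)$ have at most $(NS)^C$ bits. As before, $i$ lies in the support and is independent of $\tau_{D+1}$. The success probability is at most $1/8+3/100+1/4<1/2$, a contradiction. $\square$

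## 6. CONCLUSIONS

For Gaussian measurements, the number of thresholding rounds that an arithmetic algorithm needs, independently of the signal to noise ratio, is tied to the algebraic decoding of random linear codes. A decoder with $D$ rounds corrects about $K/D$ errors algebraically. Conversely, an annihilator for $r$ errors of polynomial size and degree gives stable recovery of each fixed signal in $O(K/r)$ rounds, at the price of $K$ further measurements.

The resulting optimality of CoSaMP's linear count is conditional on the hardness of decoding. The converse shows that an unconditional proof would itself give super-polynomial circuit lower bounds for annihilators of polynomial degree. We have not determined whether the converse can be made uniform over all signals.
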